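# Expected Loss of Unit Stratified Sampling in Convex Stochastic Programs at Typical Prices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study unit stratified sampling of stochastic programs with a compact convex feasible set and a linear price term. The integrand is convex and Lipschitz in the decision and Lipschitz in a $k$-dimensional random vector. We prove a sharp inequality for the sum of the mean loss and the bias, averaged over a price density of bounded variation. With $n$ suitable strata, it gives the rate $n^{-1-1/k}$ for every distribution with bounded support. For strata of diameter $O(n^{-1/k})$, the mean loss obeys the same bound, up to logarithms, at almost every fixed price. For the uniform distribution, no method using $n$ scenarios has a better worst-case averaged rate, and none attains this rate without convexity.

**Keywords:** Stochastic programming, stratified sampling, expected loss, convexity.

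**AMS classification:** 90C15, 65C05, 52A41

## 1. Introduction

Unit stratified sampling (USS) splits a distribution into $n$ equiprobable strata and takes one scenario from each. Extending work of Dupač [6], Šmíd [15] applied it to stochastic programs with Lipschitz integrands. For a uniform $k$-dimensional random vector and $k\ge2$, he bounded the expected loss of the sampled solution by $o_P(n^{-1/2-1/k+\delta})$, which is essentially the error of estimating a single expectation. Homem-de-Mello [10] likewise transfers pointwise rates to optimization for general non-i.i.d. schemes.

We ask what the loss is for a *typical* convex problem. The integrand and the distribution stay fixed, and only the linear part of the objective, the vector of prices, varies. Solutions respond to errors in subgradients, and a Lipschitz condition does not make these even continuous in the random vector. It is therefore not clear that stratification should help at all.

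Fast rates are known in related settings. For i.i.d. samples, the order $n^{-1}$ follows from second-order conditions [13], and Yang and Yuan [16] find local rates for linear objectives. Freimer, Linderoth and Thomas [8] compute the effect of stratification on the bias of the newsvendor problem. He and Wang [9] obtain the variance $O(n^{-1-1/k})$ for scrambled-net integration of indicators of sets with regular boundary. Random linear terms are known to stabilize minimizers [11, 14], and Areces, Duchi and Sommers [1] use them to find stationary points from i.i.d. samples. To our knowledge, no earlier result gives a loss below the order $n^{-1}$ for general convex Lipschitz problems with $k\ge2$.

We show that the answer is $n^{-1-1/k}$, a factor $n^{-1/2}$ below the integration error, with no smoothness or growth condition. This bound holds on average over prices for every distribution with bounded support, and with a logarithmic factor for normal or exponential tails (Theorem 3, Corollary 4). For strata of diameter $O(n^{-1/k})$, it holds up to logarithms at almost every price (Theorem 6). For the uniform distribution, the averaged rate is worst-case optimal among all adaptive randomized methods, whereas without convexity no method beats $n^{-1}$ once $k\ge2$ (Theorem 11).

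## 2. USS approximation of convex problems

### 2.1. Expected loss and bias

Let $\boldsymbol X$ be an integrable random vector with values in a closed set $\Xi\subseteq\mathbb R^k$, and let $g:\mathcal X\times\Xi\to\mathbb R$. Write $|\cdot|$ for the Euclidean norm. Unless stated otherwise, we assume that

- (a) $\mathcal X\subset\mathbb R^r$ is nonempty, compact and convex,
- (b) $|g(\xi,x)-g(\xi,y)|\le K\|x-y\|_1$ for all $\xi,x,y$,
- (c) $|g(\xi,x)-g(\zeta,x)|\le L|\xi-\zeta|$ for all $\xi,\zeta,x$,
- (d) $g(\cdot,x)$ is convex for all $x$.

A *stratification* is a list of laws $\mu_1,\dots,\mu_n$ whose average is the law of $\boldsymbol X$. Let $X_i,X_i'\sim\mu_i$, $1\le i\le n$, all be independent. We measure the size of the strata by
$$\Delta=\frac1n\sum_{i=1}^n\mathbb E\|X_i-X_i'\|_1,\qquad d=\max_i\operatorname{diam}_{l_1}(\operatorname{supp}\mu_i).$$

Put $W(\xi)=\mathbb Eg(\xi,\boldsymbol X)$ and $W_n(\xi)=\frac1n\sum_ig(\xi,X_i)$. For a *price* $c\in\mathbb R^r$, the true and the sampled problems are
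$$v(c)=\min_{\xi\in\mathcal X}\{W(\xi)-c\cdot\xi\},\qquad v_n(c)=\min_{\xi\in\mathcal X}\{W_n(\xi)-c\cdot\xi\}.\tag{1}$$
Two-stage linear programs with a random right-hand side and a nonempty bounded dual polyhedron $\Pi$ are of this form. There $g(\xi,x)=\max_{y\in\Pi}y\cdot(x-T\xi)$, and $-c$ is the first-stage cost.

Let $\dot\xi=\dot\xi(c)$ be any solution of the sampled problem that is measurable in the price and the sample. The *expected loss*, which is a random variable as in [15], and the *bias* are
$$\eta_n(c)=W(\dot\xi)-c\cdot\dot\xi-v(c),\qquad\beta_n(c)=v(c)-\mathbb Ev_n(c).$$
Both are non-negative.

We shall remove the constraint by an exact penalty. For a convex $\ell$-Lipschitz function $f$ on $\mathcal X$ and $M\ge\ell$, put
$$f^M(\xi)=\min_{\zeta\in\mathcal X}\{f(\zeta)+M|\xi-\zeta|\}.$$
This is a convex $M$-Lipschitz extension of $f$ to $\mathbb R^r$, and $f\mapsto f^M$ does not increase uniform distances. If $\pi$ is the projection onto $\mathcal X$, then $|\zeta-\pi\xi|\le|\zeta-\xi|$ for $\zeta\in\mathcal X$, so
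$$f^M(\xi)\ge f(\pi\xi)+(M-\ell)|\xi-\pi\xi|.\tag{2}$$

### 2.2. Nested strata

Consider a law whose $j$-th marginal c.d.f. is $G$. We *cut* it along coordinate $j$ into $m$ laws. To sample the $q$-th one, set coordinate $j$ to $G^{-1}(U)$ with $U\sim\mathrm U(\frac{q-1}m,\frac qm)$, and draw the other coordinates from their conditional law.

Cut the law of $\boldsymbol X$ along the first coordinate, each piece along the second, and so on. We call the resulting $n=m^k$ laws the *nested strata*. For independent components they are exactly the strata of [15]. If, in addition, the marginal quantile functions are Lipschitz, then $d=O(n^{-1/k})$.

**Proposition 1** (size of strata). *Let $F_1,\dots,F_k$ be the marginal c.d.f.'s of $\boldsymbol X$. The nested strata satisfy*
$$\Delta\le2\sum_{j=1}^k\int_{\mathbb R}\min\Big\{F_j(t),\,1-F_j(t),\,\frac1{4m}\Big\}\,dt.$$

*Proof.* Fix $j$ and let $p_i$ be the $j$-th marginal c.d.f. of $\mu_i$. This coordinate contributes $2\int\frac1n\sum_ip_i(1-p_i)\,dt$ to $\Delta$. By concavity, the integrand is at most $F_j(1-F_j)$.

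When a piece is cut along coordinate $j$, all but at most one of the $m$ new c.d.f.'s take the value 0 or 1 at a given $t$. After this stage, the average of $p(1-p)$ is therefore at most $1/(4m)$. By concavity, later cuts do not increase it. □

**Remark 2.** For dependent components we depart from the inverse transform of [15], whose Theorem 8 needs a further assumption in that case. Indeed, let $U_1,U_2$ be independent and uniform. The vector $(U_1,U_2+I_{\{U_1>1/2\}})$ meets the hypotheses of that theorem with $a=0$. For odd $m$, however, the error in the mean of its second coordinate is $m^{-2}(B-m/2)+O_P(m^{-2})$ with $B\sim\mathrm{Bin}(m,\frac12)$. This has order $n^{-3/4}$ rather than $n^{-1}$. Our proofs use no result of [15].

## 3. Convergence rate - average over prices

For a probability density $\rho$ on $\mathbb R^r$, let $\mathrm{TV}(\rho)$ be the total mass of its distributional gradient. For instance, a normal density with variance matrix $\sigma^2I$ has $\mathrm{TV}(\rho)\le\sqrt r/\sigma$.

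**Theorem 3** (averaged loss and bias). *For every stratification and every density $\rho$ with $\mathrm{TV}(\rho)<\infty$,*
$$\int\big(\mathbb E\eta_n(c)+\beta_n(c)\big)\rho(c)\,dc\le KL\,\mathrm{TV}(\rho)\,\frac\Delta n.\tag{3}$$
*Equality holds, for every distribution and stratification, in the newsvendor problem $g(\xi,x)=|\xi-x|$, $\mathcal X=\Xi=[0,1]$, $K=L=1$, with $\rho$ uniform on $[-1,1]$.*

Monte Carlo is the case $\mu_1=\dots=\mu_n$, in which $\Delta$ is constant. Stratification makes $\Delta$ small.

**Corollary 4.** *Use the nested strata, and let $\boldsymbol X$ lie in an axis-parallel cube of side $D$. Then the left side of (3) is at most*
$$\tfrac12kDKL\,\mathrm{TV}(\rho)\,n^{-1-1/k}.$$
*Moreover, for each $\delta>0$ and almost every $c$,*
$$\mathbb E\eta_n(c)+\beta_n(c)=o(n^{-1-1/k}\log^{1+\delta}n)\qquad\text{along } n=2^{kl},\ l\to\infty.$$
*For unbounded $\boldsymbol X$, both rates hold with an extra factor $\sqrt{\log n}$ if the marginals are sub-Gaussian, and $\log n$ if they are sub-exponential.*

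The Theorem rests on the following Lemma. It is related to the estimates of Chazal, Cohen-Steiner and Mérigot [5], which control gradients of convex functions, in an integral sense, by the uniform distance of the functions.

**Lemma 5** (replacement of one scenario). *Let $A,f_0,f_1$ be convex Lipschitz functions on $\mathcal X$, the last two with constant $L$. Suppose that $u=f_1-f_0$ satisfies $|u|\le\omega$. Let $\lambda>0$ and let $\xi_j(c)$ minimize $A(\xi)+\lambda f_j(\xi)-c\cdot\xi$ over $\mathcal X$. Then*
$$\int\big[u(\xi_0(c))-u(\xi_1(c))\big]\rho(c)\,dc\le2\lambda L\omega\,\mathrm{TV}(\rho).$$

*Proof (Lemma 5).* The bracket is bounded. Since $\rho$ is an $L^1$ limit of non-negative functions in $C_c^\infty$ whose total variations converge to $\mathrm{TV}(\rho)$ (see [7], Ch. 5), we may assume $\rho\in C_c^\infty$.

*(i) Smooth case.* Suppose first that the functions are smooth and satisfy the hypotheses on all of $\mathbb R^r$, that $A$ is strongly convex, and that we minimize over $\mathbb R^r$. For $0\le t\le1$, put $F_t=A+\lambda(f_0+tu)$. The equation $\nabla F_t(\xi_t(c))=c$ defines a smooth function of $(t,c)$. With $H=\nabla^2F_t(\xi_t(c))$, differentiation gives
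$$D_c\xi_t=H^{-1},\qquad\partial_t\xi_t=-\lambda H^{-1}\nabla u(\xi_t).$$
Put $U=u(\xi_t(c))$ and $G_j=\nabla f_j(\xi_t(c))$. Then $\nabla_cU=H^{-1}\nabla u(\xi_t)$, so
$$-\partial_tU=\lambda(G_1-G_0)\cdot\nabla_cU=\lambda G_1\cdot\nabla_c(\omega+U)+\lambda G_0\cdot\nabla_c(\omega-U).\tag{4}$$
We have $|G_j|\le L$ and, by convexity, $\operatorname{div}_cG_j=\operatorname{tr}(\nabla^2f_j\,H^{-1})\ge0$. Hence every smooth $\Psi\ge0$ satisfies
$$\int\rho\,G_j\cdot\nabla\Psi=-\int\Psi\,(\rho\operatorname{div}G_j+G_j\cdot\nabla\rho)\le L\int\Psi|\nabla\rho|.$$
Using this in (4) with $\Psi=\omega\pm U$, we get $-\frac d{dt}\int U\rho\le2\lambda L\omega\,\mathrm{TV}(\rho)$. Integration over $t$ gives the claim.

*(ii) General case.* Replace $f_j$ by $f_j^L$ and $A$ by $A^M$. By (2), for large $M$ and all $c\in\operatorname{supp}\rho$, the minimizers over $\mathbb R^r$ are the original ones. They are unique for almost every $c$, because the optimal value is concave in $c$ and so differentiable almost everywhere.

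Mollify the three functions at scale $\varepsilon$ and add $\varepsilon|\xi|^2$ to the first. Part (i) applies with the same $L$ and $\omega$. As $\varepsilon\to0$, the convex objectives converge locally uniformly, so their minimizers converge whenever the limiting minimizer is unique. Dominated convergence completes the proof. □

*Proof (Theorem 3).* We use the replace-one identity of stability theory [4]. Put $u_i=g(\cdot,X_i')-g(\cdot,X_i)$, and let $\dot\xi^{\,i}$ be the solution obtained when $X_i'$ replaces $X_i$. Exchanging $X_i$ and $X_i'$ shows that $\mathbb Eu_i(\dot\xi)=-\mathbb Eu_i(\dot\xi^{\,i})$. Therefore
$$\mathbb E\eta_n+\beta_n=\mathbb E[W(\dot\xi)-W_n(\dot\xi)]=\frac1n\sum_i\mathbb Eu_i(\dot\xi)=\frac1{2n}\sum_i\mathbb E\big[u_i(\dot\xi)-u_i(\dot\xi^{\,i})\big].$$
Integrate against $\rho$. For fixed samples, apply Lemma 5 with $A=\frac1n\sum_{j\ne i}g(\cdot,X_j)$, $\lambda=1/n$ and $\omega=K\|X_i-X_i'\|_1$. This gives (3).

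In the newsvendor problem, $\mathrm{TV}(\rho)=1$. The solution is the $i$-th order statistic when $c$ lies inside the $i$-th of $n$ equal subintervals of $[-1,1]$. So the left side of (3) equals
$$\frac1n\sum_i\mathbb E[W(X_i)-W_n(X_i)]=\frac1{n^2}\sum_{i,j}\big(\mathbb E|X_i-X_j'|-\mathbb E|X_i-X_j|\big)=\frac\Delta n,$$
since only the terms with $i=j$ remain. □

*Proof (Corollary 4).* Proposition 1 gives $\Delta\le kD/(2m)$, $\Delta=O(m^{-1}\sqrt{\log m})$ and $\Delta=O(m^{-1}\log m)$ in the three cases. For the pointwise claim, take $\rho$ normal and $m=2^l$. Divide (3) by $l^{1+\delta}$ times the corresponding rate and sum over $l$. The resulting series of non-negative functions has a finite integral, so its terms tend to zero almost everywhere. □

## 4. Convergence rate - fixed price

The null set in Corollary 4 depends on the strata, and only a sparse sequence of sample sizes is covered. For strata of small diameter, we can bound the loss without either restriction.

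**Theorem 6** (fixed price). *There is a Lebesgue null set $Z\subset\mathbb R^r$, depending only on $\mathcal X$, $g$ and the law of $\boldsymbol X$, such that the following holds for every sequence of stratifications with $d=O(n^{-\gamma})$, $\gamma\ge0$.*

*(i) If $c\notin Z$, then $\mathbb E\eta_n(c)=O(n^{-1-\gamma}\log^4n)$.*

*(ii) Let $c$ be any price with a solution $\hat\xi\in\operatorname{int}\mathcal X$ near which $W(\xi)-c\cdot\xi-v(c)$ lies between two positive multiples of $|\xi-\hat\xi|^2$. Then $\mathbb E\eta_n(c)=O(n^{-1-\gamma}\log n)$.*

We first bound the loss by a geometric quantity of the true problem. Then we estimate that quantity at almost every price.

### 4.1. A deviation inequality

Fix $M>L+|c|$. Extend each $g(\cdot,x)$ to $g^M(\cdot,x)$, and extend $W$ and $W_n$ by averaging these functions. Condition (b) persists. By (2), minimization over $\mathbb R^r$ gives the same solutions as (1). For a solution $\hat\xi$ of the true problem, put
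$$V(z)=W(\hat\xi+z)-W(\hat\xi)-c\cdot z.$$
Define $V_n$ in the same way from $W_n$, with the same $\hat\xi$. The function $V$ is non-negative, convex and $2M$-Lipschitz, and it has bounded sublevel sets. For $\epsilon>0$, let
$$\Lambda(\epsilon)=\sup_{z\in\mathbb R^r,\ T\in\mathbb R,\ |T|\ge1}\frac{V(Tz)}{T^2\max\{V(z),\epsilon\}}\in[1,\infty).$$

**Proposition 7** (tail of the loss). *Let $h>0$, $Kd\le h$ and $\Lambda=\Lambda(h/n)$. For $s\ge h/n$,*
$$\mathbb P[\eta_n(c)>s]\le4(201\Lambda)^r\exp\Big\{-\frac{ns}{64\Lambda h\log(en)}\Big\}.$$
*Consequently, with an absolute constant $C$,*
$$\mathbb E\eta_n(c)\le Cr\Lambda\log(2\Lambda)\,\frac{h\log(en)}n.\tag{5}$$

The next Lemma expresses the fact that only a stratum with large curvature can have a noisy slope, and that such strata are few.

**Lemma 8.** *In the setting of Proposition 7, if $s\ge h/n$ and $V(z)\le s$, then*
$$\mathbb P\big[|V_n(z)-V(z)|\ge s/2\big]\le2\exp\Big\{-\frac{ns}{64\Lambda h\log(en)}\Big\}.$$

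*Proof (Lemma 8).* Put $f(\tau,x)=g^M(\hat\xi+\tau z,x)$ and $\bar f_i(\tau)=\mathbb Ef(\tau,X_i)$. On $\operatorname{supp}\mu_i$ we have $|f(\tau,\cdot)-\bar f_i(\tau)|\le h$. Let $o_i\le2h$ be the oscillation of $f(1,\cdot)-f(0,\cdot)$ on this support. For $T\ge1$, convexity gives
$$\frac{f(0,x)-f(-T,x)}T\le f(1,x)-f(0,x)\le\frac{f(T,x)-f(0,x)}T.$$
Hence
$$o_i\le\frac{\omega_i(T)+4h}T,\qquad\omega_i(T)=\bar f_i(T)+\bar f_i(-T)-2\bar f_i(0)\ge0.$$
Also, $\frac1n\sum_i\omega_i(T)=V(Tz)+V(-Tz)\le2\Lambda T^2s$.

For $0<y\le2h$, take $T=8h/y$. Then $o_i>y$ forces $\omega_i(T)>4h$. By Markov's inequality, the fraction of such $i$ is at most $32\Lambda sh/y^2$. Thus
$$\frac1n\sum_io_i^2\le\frac{4h^2}n+\int_{2h/\sqrt n}^{2h}\frac{64\Lambda sh}y\,dy\le32\Lambda sh\log(en).$$
Hoeffding's inequality bounds the probability in question by $2\exp\{-n^2s^2/(2\sum_io_i^2)\}$. □

*Proof (Proposition 7).* Let $S=\{V\le s\}$, and use the norm whose unit ball is $B=\operatorname{conv}(S\cup-S)$. We have $V\le16\Lambda s$ on $\pm4S$, and hence on $4B$.

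The usual volume bound gives a $\frac12$-net $N_1\subset B$ of $B$ with at most $5^r$ points, for which $B\subseteq2\operatorname{conv}N_1$. It also gives a $\frac1{100\Lambda}$-net $N_2\subset\partial S$ of $\partial S$ with at most $(201\Lambda)^r$ points. Apply Lemma 8 at level $16\Lambda s$ on $4N_1$, and at level $s$ on $N_2$. Outside an event of the stated probability,
$$V_n\le24\Lambda s\ \text{ on }4N_1,\qquad V_n\ge s/2\ \text{ on }N_2.$$
Since $V_n$ is convex and $V_n(0)=0$, it follows that $|V_n|\le24\Lambda s$ on $2B$. So $V_n$ is $48\Lambda s$-Lipschitz on $B$, and $V_n\ge s/2-0.48s>0$ on $\partial S$. By convexity, all minimizers of $V_n$ lie in $S$, which gives $\eta_n(c)\le s$. Integrating the tail yields (5). □

### 4.2. Geometry at almost every price

**Proposition 9.** *Fix $M>L$ and $p>1$. For almost every $c$ with $|c|<M-L$,*
$$\Lambda(\epsilon)=O\big(\log^{2p}(1/\epsilon)\big)\qquad\text{as }\epsilon\to0.$$

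Alexandrov's theorem gives a quadratic lower bound on $V$ near zero at almost every price. That is not enough here, because kinks and active constraints rule out a matching upper bound. We instead adapt the economic cap covering of Bárány and Larman [3] and combine it with a standard maximal function estimate.

**Lemma 10.** *Let $B$ be the Euclidean unit ball, let $P$ be a convex body with $B\subseteq P\subseteq rB$, and let $\psi:P\to[0,1]$ be convex. Let $0<\delta<1/8$. Outside a set of volume at most $C_r\delta$, every $c\in P$ is a point of differentiability with $c+\delta B\subseteq P$ and*
$$\psi(c+y)-\psi(c)-\nabla\psi(c)\cdot y\le|y|^2/\delta^2\qquad(|y|\le\delta).$$

*Proof (Lemma 10).* Constants here depend only on $r$. Put $P'=(1-\delta)P$. As $P'+\delta B\subseteq P$, the subgradients of $\psi$ on $P'$ have length at most $1/\delta$. By the divergence theorem, the distributional Laplacian of $\psi$, restricted to $\operatorname{int}P'$, is a non-negative measure $\nu$ of mass at most $C/\delta$.

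Let $\kappa>0$. The Hardy–Littlewood weak type inequality shows that, outside a set of volume $C\delta/\kappa$,
$$\nu(c+\tau B)\le\kappa\delta^{-2}\tau^r\qquad\text{for all }\tau>0.$$
Discard also the points of non-differentiability and the set $P\setminus(1-4\delta)P$, whose volume is at most $C\delta$. Each remaining $c$ has $c+2\delta B\subset\operatorname{int}P'$.

Let $\psi_c\ge0$ be $\psi$ minus its tangent at $c$. For $\tau\le2\delta$, its mean over the sphere of radius $\tau$ about $c$ is
$$\int_0^\tau\frac{\nu(c+\sigma B)}{\operatorname{area}(\partial B)\,\sigma^{r-1}}\,d\sigma\le C\kappa\tau^2/\delta^2.$$
By convexity, $\psi_c(c+y)$ is at most the mean of $\psi_c$ over $c+y+|y|B$. This is at most $2^r$ times its mean over $c+2|y|B$. Choosing $\kappa$ small proves the Lemma. □

*Proof (Proposition 9).* Let $\phi=W^*$ be the convex conjugate of the extended $W$. Since $W-M|\cdot|$ is bounded, $\phi$ is finite exactly on the closed ball $Q$ of radius $M$. Let $\mathcal D$ be the set of interior points of $Q$ where $\phi$ is differentiable. It has full measure in $Q$.

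For $c\in\mathcal D$, let $\ell_c$ be the affine tangent of $\phi$ at $c$. The minimizer of $W(\xi)-c\cdot\xi$ is $\hat\xi=\nabla\phi(c)$, and
$$V^*(y)=(\phi-\ell_c)(c+y).$$
For $t>0$, consider the convex bodies $\Gamma_t(c)=\{\phi-\ell_c\le t\}\subseteq Q$.

*(i) Covering.* Fix $t$ and put $b=4r+4$. John's theorem gives points $q_c$ and centred ellipsoids $E_c$ with
$$q_c+E_c\subseteq\Gamma_t(c)\subseteq q_c+rE_c.$$
Choose a maximal disjoint family of the open ellipsoids $q_c+\frac12\operatorname{int}E_c$. It is countable. Let $c_1,c_2,\dots$ be its indices, and put $P_j=\Gamma_{bt}(c_j)$. By convexity, $P_j-c_j\subseteq b(\Gamma_t(c_j)-c_j)$, so
$$\sum_j\operatorname{vol}P_j\le(2rb)^r\operatorname{vol}Q.\tag{6}$$

We claim that each $\Gamma_t(c)$ lies in some $P_j$. By maximality, the open ellipsoid of $c$ meets that of some $c_j$ at a point $q$. The affine function $a=\ell_c-\ell_{c_j}$ satisfies $a(q)\le t$, and $a\ge-t$ on $\Gamma_t(c)\supseteq q+\frac12E_c$. Hence $|\nabla a\cdot y|\le4t$ for $y\in E_c$. Since $\Gamma_t(c)\subseteq q+(r+\frac12)E_c$, we get $a\le(4r+3)t$ on $\Gamma_t(c)$. Thus $\phi-\ell_{c_j}\le bt$ there, as claimed.

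*(ii) One scale.* Put each $P_j$ in John's position by an affine map, and apply Lemma 10 to $(\phi-\ell_{c_j})/(bt)$. By (6), the exceptional sets have total volume at most $C_r'\delta\operatorname{vol}Q$.

Let $c\in\mathcal D$ avoid them, and choose $j$ with $\Gamma_t(c)\subseteq P_j$. In the norm $\|\cdot\|$ given by the John ellipsoid of $P_j$,
$$V^*(y)\le bt\|y\|^2/\delta^2\quad(\|y\|\le\delta),\qquad V^*(y)\ge\frac{t\|y\|}{3r}\quad(\|y\|\ge3r).$$
The second inequality follows from convexity, because $P_j$ has diameter at most $2r$ in this norm.

Let $V(z)\le s$ with $0<s\le t$. Use $y\cdot z\le V(z)+V^*(y)$ with $\|y\|=\delta\sqrt{s/t}$. This bounds the dual norm by $\|z\|_*\le(1+b)\sqrt{st}/\delta$. On the other hand, $\|w\|_*\le t/(3r)$ implies $V(w)=\sup_y\{y\cdot w-V^*(y)\}\le t$. With $\theta=1/(3r(1+b))$, we conclude that
$$V(z)\le s\le t,\quad|T|\le\theta\delta\sqrt{t/s}\quad\Longrightarrow\quad V(Tz)\le t.\tag{7}$$

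*(iii) All scales.* Take $t_l=2^{-l}$ and $\delta_l=l^{-p}$. By the Borel–Cantelli lemma, almost every $c$ satisfies (7) with $(t_l,\delta_l)$ for all $l\ge l_0(c)$. Fix such a $c$. For $\epsilon\le\frac12$, $|T|\ge1$ and $z\in\mathbb R^r$, put
$$J=\log_2(1/\epsilon),\qquad s=\max\{V(z),\epsilon\},\qquad\tau=\theta^{-2}J^{2p}T^2s.$$
It suffices to show $V(Tz)\le C\tau$ with $C$ independent of $z,T,\epsilon$.

If $\tau\le t_{l_0}$, choose $l\ge l_0$ with $\tau\le t_l<2\tau$. Then $t_l\ge s\ge\epsilon$, so $l\le J$, and (7) gives $V(Tz)\le2\tau$.

Now let $\tau>t_{l_0}$. Since $\{V\le t_{l_0}\}$ is bounded, we have $|z|\le C(\sqrt s+s)$. This follows from (7) when $s\le t_{l_0}$, and from convexity otherwise. Hence $V(Tz)\le2M|T||z|\le C'(\sqrt\tau+\tau)\le C''\tau$. □

*Proof (Theorem 6).* Apply (5) with $h$ a constant multiple of $n^{-\gamma}$. For (i), let $Z$ be the union over integers $M>L$ of the null sets of Proposition 9 with $p=5/4$. Off $Z$, we have $\Lambda(h/n)=O(\log^{5/2}n)$.

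In (ii), convexity and the Lipschitz property place $V$ between two positive multiples of $\min\{|z|^2,|z|\}$ on all of $\mathbb R^r$. So $\Lambda$ is bounded. □

## 5. Lower bounds

In this Section, $\boldsymbol X$ is uniform on $\Xi=[0,1]^k$ and $r=1$. A *method with $n$ scenarios* is a measurable procedure which is given $c$ and chooses $n$ points $x$ one after another, possibly adaptively and at random. It sees the whole function $g(\cdot,x)$ at each point and then returns a decision. We write $\eta(c)$ for the expected loss of this decision.

**Theorem 11** (optimality and the role of convexity). *Let $\mathcal X=[-2,2]$, $K=1$, $L=3$, and let $\rho$ be uniform on $[-1,1]$. There is $\kappa_k>0$ such that, for every $n$ and every method with $n$ scenarios,*

*(i) some $g$ satisfying (b)–(d) has $\int\mathbb E\eta(c)\rho(c)\,dc\ge\kappa_kn^{-1-1/k}$,*

*(ii) some $g$ satisfying (b) and (c) has $\int\mathbb E\eta(c)\rho(c)\,dc\ge\kappa_k\min\{n^{-1},n^{-1/2-1/k}\}$.*

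*Proof.* We use bumps with random signs, following Bakhvalov [2]. Put
$$m=\lceil(2n)^{1/k}\rceil,\qquad N=m^k,\qquad\alpha=\frac1{2m},\qquad\tau=\frac\alpha{(k+1)\sqrt N}.$$
Divide $[0,1]^k$ into $N$ equal cubes. Let $e_j(x)$ be the $l_\infty$ distance from $x$ to the complement in $\mathbb R^k$ of the $j$-th cube. Then $0\le e_j\le\alpha$ and $\int e_j=\tau/\sqrt N$. For independent uniform signs $\sigma_j$, set
$$g(\xi,x)=\frac{\xi^2}2+\sin(\xi/w)\sum_j\sigma_je_j(x),$$
where $w^2=20\alpha$ in case (i) and $w^2=\max\{\alpha^2,20\tau\}$ in case (ii). In both cases $\alpha\le w\le\sqrt5$ and $20\tau\le w^2$, and (b) and (c) hold. In case (i), $g$ is also convex in $\xi$. We have
$$W(\xi)=\frac{\xi^2}2+\theta\sin(\xi/w),\qquad\theta=\frac\tau{\sqrt N}\sum_j\sigma_j.$$

Fix $c\in[-1,1]$ with $|\cos(c/w)|\ge\frac12$. Such prices have $\rho$-measure at least $\frac12$. For $|\theta|\le w^2/4$ we have $\frac34\le W''\le\frac54$, and the true solution $\hat\xi(\theta)$ is interior and within $w/4$ of $c$. Therefore
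$$|\hat\xi'(\theta)|=\frac{|\cos(\hat\xi/w)|}{wW''(\hat\xi)}\ge\frac1{5w}.$$
The loss of a decision $\xi$ is at least $\frac38(\xi-\hat\xi(\theta))^2$. So, if $|\theta_0|+|\theta_1|\le w^2/4$, the average of its losses under $\theta_0+\theta_1$ and $\theta_0-\theta_1$ is at least $3\theta_1^2/(200w^2)$.

Fix the internal randomness of the method. Each scenario reveals at most one sign, and we reveal further signs until exactly $n$ are known. Write $\theta=\theta_0+\theta_1$ for the contributions of the known and the unknown signs. Then $\theta_1$ is symmetric and independent of everything revealed. Moreover,
$$\mathbb E\theta_0^2\le\tau^2/2\le\mathbb E\theta_1^2\le\tau^2,\qquad\mathbb E\theta_1^4\le3(\mathbb E\theta_1^2)^2.$$
The Chebyshev and Paley–Zygmund inequalities give
$$\mathbb P\big[|\theta_0|\le\tau,\ \tau/2\le|\theta_1|\le4\tau\big]\ge\tfrac12\big(\tfrac1{12}-\tfrac1{16}\big).$$
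On this event $|\theta_0|+|\theta_1|\le w^2/4$. Hence the loss, averaged over the signs, is at least an absolute constant times $\tau^2/w^2$. By Fubini's theorem, one choice of signs gives such a bound after averaging over $c$ and the internal randomness. Finally, $\tau^2/w^2$ has the stated order in each case. □

We return to USS with $n=m^k$ equal cubes, and write $x_1$ for the first coordinate of $x$.

**Proposition 12** (necessity of the logarithm). *On $\mathcal X=[-1,1]$ there are integrands and prices, depending on $n$, which satisfy (b)–(d) with $K=7$ and $L=4$, have $\Lambda$ uniformly bounded, and give*
$$\mathbb E\eta_n(c)\ge\frac{1+o(1)}{24k}\,n^{-1-1/k}\log n.$$
*Thus the factor $\log(en)$ in (5) cannot be removed.*

*Proof.* Put $\sigma(x)=(m\max\{x_1,m^{-1/3}\})^{-1/2}$ and $a(x)=\sigma(x)\sin(2\pi mx_1)$. Let $c=\mathbb Ea(\boldsymbol X)$ and
$$g(\xi,x)=\xi^2+\max\{a(x)\xi,\ 2\sigma(x)|\xi|-1/m\}.$$
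We have $\sigma\le m^{-1/3}$ and $|\partial\sigma/\partial x_1|\le\frac12$. The first branch of the maximum is active only if $\sigma|\xi|\le1/m$. This gives the stated $K$ and $L$. The first branch is always active when $3\sigma|\xi|\le1/m$, so
$$0\le W(\xi)-c\xi-\xi^2\le\int_0^{9m\xi^2}\frac{3|\xi|}{\sqrt{mt}}\,dt=18\xi^2.$$
With $M=6$, this bounds $\Lambda$ uniformly.

Let $Y=\frac1n\sum_ia(X_i)-c$. On $|\xi|\le\frac13m^{-2/3}$, the sampled objective is $\xi^2+Y\xi$. Hence $\eta_n(c)\ge Y^2/4$ whenever $|Y|<\frac23m^{-2/3}$. Within each cube, $\sigma$ varies by a factor $1+O(m^{-2/3})$, so
$$\mathbb EY^2\sim\frac1{2n}\int\sigma^2\sim\frac{\log m}{6mn}.$$
The independent centred summands of $Y$ are bounded by $2m^{-1/3}/n$, whose square is $o(\mathbb EY^2)$. Thus $\mathbb EY^4=O((\mathbb EY^2)^2)$. The event $|Y|\ge\frac23m^{-2/3}$ therefore contributes only $O(m^{4/3}\mathbb EY^4)=o(\mathbb EY^2)$ to $\mathbb EY^2$. □

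**Remark 13.** Exceptional prices do occur. Take $g(\xi,x)=|\xi|^p/p+\xi x_1$ on $\mathcal X=[-1,1]$, with $p\ge2$ and $c=\frac12$. Then $\eta_n(c)=|Y|^{p/(p-1)}/p$, where $Y$ is the USS error in the mean of $x_1$ and has order $n^{-1/2-1/k}$. Since $p$ is arbitrary, no exponent larger than $\frac12+\frac1k$ holds at every price for all convex problems.

## 6. Conclusion

For convex Lipschitz programs with a uniform random vector, the exponent $\frac12+\frac1k$ describes the loss of USS only at exceptional prices. The exponent $1+\frac1k$ is valid on average over prices and, up to logarithms, at almost every price. No method improves on the averaged rate in the worst case. With nested strata, the averaged bound extends to every distribution with bounded support. We have not determined the best power of the logarithm in Theorem 6(i).
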